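# Optimal Error Exponents for Direct Estimation of Density Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes error rate and many information divergences are averages of a continuous function of the posterior class probability. Wisler, Berisha, Spanias and Hero proved that every such functional is consistently estimated by a linear combination of nearest neighbor statistics, with no smoothness assumption on the densities. In the same generality, we determine how small the probability of a given error can be. The best exponential rate available to a consistent estimator has an explicit formula. The nearest neighbor estimator attains this rate exactly for small error tolerances, under a non-degeneracy condition and a mild endpoint condition. For larger tolerances it can lose a factor that is exponential in the dimension. Drawing neighbors without replacement removes the loss. The resulting estimator attains the optimal exponent for every continuous functional of the posterior law and every atomless feature distribution on a separable metric space.

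## I. Introduction

Divergences between two distributions quantify how well two classes can be told apart, and they supply bounds on the accuracy of classifiers [1]. In applications they must be computed from samples. Graph-based estimators are attractive for this purpose because they need neither a parametric model nor a density estimate.

Wisler, Berisha, Spanias and Hero [2] gave a general construction of this kind. They record the fraction $\rho_r$ of $k$-point neighborhoods that contain $r$ points of class 1. Their main result [2, Theorem 2] states that $\sum_r g(r/k)\rho_r$ converges in mean square to $E[g(\eta(X))]$, where $\eta$ is the posterior and $g$ is any continuous function. The limit is taken first in the sample size $N$ and then in $k$.

That theorem does not say how reliable the estimator is, or whether another one is better. A rate for the mean square error cannot answer these questions without further assumptions, since every estimator of the Bayes error converges arbitrarily slowly for some distribution [3]. The probability of exceeding a fixed tolerance behaves differently. It decays exponentially for every distribution, so estimators can be compared by their exponents, one distribution at a time.

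We carry out this comparison. The estimator of [2] turns out to be exactly optimal for small tolerances and sometimes far from optimal for larger ones, while a version with disjoint neighborhoods is optimal throughout. The main difficulty is that an abnormal arrangement of the features at the scale of a neighborhood has probability $e^{-O(N)}$. Such arrangements can therefore change the exponent.

Section II defines and evaluates the optimal exponent. Section III analyzes the two estimators, Section IV gives a non-asymptotic bound, and Section V works out examples. Section VI concludes, and the appendices contain the proofs.

### A. Related Work

Convergence rates and efficient variances for divergence estimators are known under smoothness conditions on the densities or their ratio [4]–[6]. The estimator in [4] also uses neighbor label counts. Exponential concentration about the mean is known for kernel estimators [7] and for Bernstein rank statistics of fixed degree [8]. The consistency proof for the $k$-NN rule in [9, Ch. 11] gives exponential bounds without smoothness. These results do not identify the exponent, which is our concern here.

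Exact exponents are known for partition statistics under a null hypothesis of fit or of homogeneity [10], [11], and optimal exponents are known for kernel two-sample tests [12]. Large deviation principles for spatial graphs with a fixed number of neighbors appear in [13]. We know of no earlier result that gives the exact exponent of a divergence estimator at an arbitrary pair of densities, or that proves it optimal.

The benchmark we use is Bahadur's [14]. Its attainment in exponential families is studied in [15]. Our treatment of the labels combines an inequality of Csiszár [16] with the covering method of nonlinear large deviations [17], [18] and Maurey's sampling argument. Points that belong to unusually many neighborhoods are the hubs of [19]. Cells with equal counts are a classical device, used for divergence estimation in [20].

## II. Problem Setup

Let $(X_i,Y_i)$, $i\le N$, be independent with law $P$, where $Y_i\in\{0,1\}$ and $X_i$ lies in a separable metric space. The feature law $\mu$ is assumed atomless. Write $\eta(x)=P[Y=1\mid X=x]$, and let $\nu_P$ be the law of $\eta(X)$. For a continuous posterior mapping function $g:[0,1]\to\mathbb R$, the target in [2] is

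$$G=\int g(\eta)\,d\mu=\int g\,d\nu_P. \tag{1}$$

We also consider general targets $T(\nu_P)$, where $T$ is a real function on the laws on $[0,1]$. For an estimator $\hat T$ and a tolerance $\varepsilon>0$, put

$$e_N(\hat T,\varepsilon)=-\frac1N\log\Pr\big[\hat T>T(\nu_P)+\varepsilon\big]. \tag{2}$$

Underestimation is covered by changing signs, and the two-sided exponent is the smaller of the two one-sided exponents. With $D$ denoting Kullback–Leibler (KL) divergence, define

$$I_T(\varepsilon)=\inf\{D(Q\|P):T(\nu_Q)>T(\nu_P)+\varepsilon\}. \tag{3}$$

The infimum is over all joint laws $Q$, so the class priors are not treated as known. For the target (1) we write $I_g$.

Bahadur's bound [14], [15] says that if $\hat T$ is consistent in probability at every $Q$ with $D(Q\|P)<\infty$, then

$$\limsup_{N\to\infty}e_N(\hat T,\varepsilon)\le I_T(\varepsilon). \tag{4}$$

Indeed, for any such $Q$ admitted in (3), the event $A$ in (2) has $Q^N(A)\to1$. Data processing gives $ND(Q\|P)\ge -Q^N(A)\log P^N(A)-\log2$, and (4) follows.

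Let $\mathrm{kl}(t,z)$ be the KL divergence of Bernoulli$(t)$ from Bernoulli$(z)$. For continuous $h$ on $[0,1]$, define

$$\psi_h(z)=\max_{0\le t\le1}\{h(t)-\mathrm{kl}(t,z)\},\qquad \Lambda(h)=\log\int e^{\psi_h}\,d\nu_P. \tag{5}$$

**Theorem 1.** *For continuous $g$ and $\varepsilon>0$, the exponent $I_g(\varepsilon)$ is positive. If it is finite, then $I_g$ is continuous at $\varepsilon$ and*

$$I_g(\varepsilon)=\sup_{\theta\ge0}\{\theta(G+\varepsilon)-\Lambda(\theta g)\}. \tag{6}$$

Thus the benchmark depends on $P$ only through the posterior law. Dimension and smoothness play no part in it.

## III. Graph-Theoretic Basis Functions

### A. Overlapping Neighborhoods

Suppose that $\mu$ has a density on $\mathbb R^d$. Let $\mathcal N(i)$ consist of $i$ and the indices of its $k-1$ Euclidean nearest neighbors, and let $\Phi_i=\sum_{j\in\mathcal N(i)}Y_j$. The basis statistics and the estimator of [2] are

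$$\rho_r=\frac1N\#\{i:\Phi_i=r\},\qquad \hat G=\sum_{r=0}^k g(r/k)\rho_r. \tag{7}$$

All limits below are taken along an arbitrary sequence $k=k_N$ with

$$k\to\infty,\qquad k/N\to0. \tag{8}$$

Write $\operatorname{osc}g=\max g-\min g$ and $V=\operatorname{Var}g(\eta(X))$.

**Theorem 2.** *There are constants $c_d,C_d>0$, depending only on $d$, such that the following hold for every feature density, every measurable posterior and every continuous $g$.*

*(a) For all $\varepsilon>0$, $\liminf e_N(\hat G,\varepsilon)>0$.*

*(b) If $V>0$ and $0<\varepsilon\le c_dV/\operatorname{osc}g$, then*

$$\liminf_{N\to\infty}e_N(\hat G,\varepsilon)\ge\frac{I_g(\varepsilon)}{1+C_d\sqrt{\varepsilon\operatorname{osc}g/V}}.$$

*(c) Suppose that for some $K>0$ and all $t\in[0,1]$,*

$$|g(t)-g(0)|\le K\sqrt t,\qquad |g(t)-g(1)|\le K\sqrt{1-t}. \tag{9}$$

*If $0<\varepsilon\le c_dV/K$, then*

$$\lim_{N\to\infty}e_N(\hat G,\varepsilon)=I_g(\varepsilon).$$

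Part (a) gives almost sure and mean square convergence along every sequence (8), and so contains the consistency theorem of [2]. By part (b), the efficiency relative to any consistent competitor is at least $1-O(\sqrt\varepsilon)$. By part (c), there is no loss at all on an interval of tolerances. Condition (9) allows any continuous behavior in the interior. It holds for the Hellinger, $D_p$ and Bayes error mappings used in [2].

The restriction on $\varepsilon$ cannot be removed. Let $n_d$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than 1. Then $n_d\ge2d$. Moreover $n_d$ grows exponentially, because the $60^\circ$ caps around a maximal family cover the sphere.

**Theorem 3.** *Let $g(t)=\min(t,1-t)$ and fix $\varepsilon\in(0,1/2)$. Let $\mu$ be uniform on $[0,1]^d$, with $\eta=z$ on $\{x_1\le1/2\}$ and $\eta=1-2z$ elsewhere. Then*

$$\limsup_{z\downarrow0}\ \limsup_{N\to\infty}\frac{e_N(\hat G,\varepsilon)}{I_g(\varepsilon)}\le\frac2{n_d+1}.$$

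These distributions have $V>0$. For a fixed small $z$, the estimator is therefore optimal at small tolerances and suboptimal at a larger one, even when $d=1$. The cause is that hubs allow a few unlikely labels to be counted many times.

### B. Disjoint Neighborhoods

Hubs disappear if neighbors are drawn without replacement. Among the unused points, choose one whose $k-1$ nearest unused neighbors lie in the smallest ball around it, breaking ties by index. Declare these $k$ points a block, remove them, and repeat. This produces $M=\lfloor N/k\rfloor$ blocks without looking at the labels.

Let $\tilde\rho_r$ be the fraction of blocks with $r$ points of class 1, and set

$$\tilde\nu=\sum_{r=0}^k\tilde\rho_r\,\delta_{r/k},\qquad \tilde G=\sum_{r=0}^k g(r/k)\tilde\rho_r. \tag{10}$$

**Theorem 4.** *Let $\mu$ be any atomless law on a separable metric space, let $\eta$ be measurable, and let $T$ be weakly continuous. At every $\varepsilon>0$ where the nondecreasing function $I_T$ is left-continuous,*

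$$\lim_{N\to\infty}e_N\big(T(\tilde\nu),\varepsilon\big)=I_T(\varepsilon).$$

*In particular, $e_N(\tilde G,\varepsilon)\to I_g(\varepsilon)$ for every continuous $g$ and every $\varepsilon>0$ with $I_g(\varepsilon)<\infty$.*

The statistics $\tilde\rho_r$ do not depend on $T$, $\varepsilon$ or $P$. By (4), a universally consistent competitor cannot have a larger exponent, even if it is designed for one particular choice of all three.

## IV. Finite Sample Considerations

The mapping function of an $f$-divergence is convex. In that case the optimal exponent controls overestimation at finite sample sizes.

**Theorem 5.** *Let $g$ be continuous and convex, let $k$ divide $N$, and suppose $I_g(\varepsilon)<\infty$. Then*

$$\Pr[\tilde G>G+\varepsilon]\le\exp\Big\{-N\Big(I_g(\varepsilon)-\frac{\log(k+1)}k\Big)\Big\}. \tag{11}$$

The correction $\log(k+1)/k$ is the same for all distributions and all feature spaces.

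## V. Divergence and Bayes Error Estimation

### A. Bayes Error Rate

Let $R=E\min(\eta,1-\eta)$, let $\tilde R$ be its estimate (10), and take $g(t)=-\min(t,1-t)$. For $\theta\ge0$, maximizing each linear piece in (5) gives

$$e^{\psi_{\theta g}(z)}=1-(1-e^{-\theta})\min(z,1-z).$$

Hence $\Lambda(\theta g)=\log(1-R+Re^{-\theta})$. For $0<\varepsilon<R$, Theorem 4 yields

$$\Pr[\tilde R<R-\varepsilon]=e^{-N\,\mathrm{kl}(R-\varepsilon,R)+o(N)}.$$

This is the exponent one would obtain by knowing the Bayes classifier and counting its errors on $N$ test points.

### B. Smooth Mapping Functions

Let $g\in C^2[0,1]$, as for the $D_p$-divergence. By Pinsker's inequality, the first-order Taylor remainder of $g$ at $z$ is at most $\|g''\|_\infty\mathrm{kl}(t,z)/4$ in absolute value. Substitution in (5) gives, uniformly in $z$,

$$\psi_{\theta g}(z)=\theta g(z)+\tfrac12\theta^2g'(z)^2z(1-z)+O(\theta^3).$$

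Put $\sigma^2=V+E[g'(\eta)^2\eta(1-\eta)]$. If $\sigma^2>0$, then $I_g(\varepsilon)\sim\varepsilon^2/(2\sigma^2)$ as $\varepsilon\downarrow0$. Here $\sigma^2$ is the variance of the efficient influence function $g(\eta)+g'(\eta)(Y-\eta)-G$.

### C. KL Divergence

Boundedness of $g$ is needed for exponential convergence. Suppose that $g$ is continuous on $(0,1)$ and unbounded above, that $G$ is finite, and that $\{a\le\eta\le1-a\}$ has positive mass for some $a>0$. Change $\eta$ to $t$ on a subset of this set of mass $2\varepsilon/g(t)$, and let $g(t)\to\infty$. The target increases by $2\varepsilon+o(1)$, while $D(Q\|P)\to0$. By (4), no universally consistent estimator has a positive exponent for overestimation. This applies to the KL divergence.

## VI. Conclusion

Under the hypotheses of the consistency theorem of [2], we have found the best possible error exponent at every distribution and an estimator that attains it. The original estimator attains it for small tolerances when (9) holds and $V>0$, and hubs can make it suboptimal at larger ones.

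The results concern fixed tolerances and do not bound the bias at a given sample size. Our constant $c_d$ decreases exponentially with $d$. We have not located the exact tolerance at which overlapping neighborhoods lose optimality, and we do not know whether (9) can be dropped from Theorem 2(c).

## Appendix A: Proof of Theorem 1

We have $h\le\psi_h\le\max h$, and $\psi_h$ is continuous on $(0,1)$. A maximizer $t$ in (5) satisfies $\mathrm{kl}(t,z)\le\operatorname{osc}h$. This forces $t\to0$ when $z\to0$ and $t\to1$ when $z\to1$, so $\psi_h$ is continuous on $[0,1]$.

For $h=\theta g$, Pinsker's inequality gives $2(t-z)^2\le\theta\operatorname{osc}g$. Thus $\psi_{\theta g}/\theta\to g$ uniformly as $\theta\downarrow0$, and

$$\Lambda(\theta g)=\theta G+o(\theta). \tag{12}$$

Let $Q$ have feature law $w\mu$ and posterior $t(x)$. The chain rule gives $D(Q\|P)=\int w[\log w+\mathrm{kl}(t,\eta)]\,d\mu$. Maximizing first over $t(x)$ and then over $w$, where the optimum is $w\propto e^{\psi_h(\eta)}$, gives

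$$\Lambda(h)=\sup_Q\Big\{\int h\,d\nu_Q-D(Q\|P)\Big\}. \tag{13}$$

Together, (12) and (13) show that $I_g(\varepsilon)>0$.

For a vector $\mathbf g$ of $n$ continuous functions, put $J(x)=\inf\{D(Q\|P):\int\mathbf g\,d\nu_Q=x\}$. We claim that $J$ is convex. Take two laws of finite divergence, described by $(w_1,t_1)$ and $(w_2,t_2)$, and take $\alpha\in(0,1)$. Since $\mu$ is atomless, Lyapunov's convexity theorem gives a set $A$ that carries the fraction $\alpha$ of the integral of each of

$$w_l,\qquad w_l\,\mathbf g(t_l),\qquad w_l[\log w_l+\mathrm{kl}(t_l,\eta)],\qquad l=1,2.$$

Use $(w_1,t_1)$ on $A$ and $(w_2,t_2)$ elsewhere. The divergence and the functional values of the resulting law are the required convex combinations, which proves the claim.

By (13), the convex conjugate of $J$ is $\theta\mapsto\Lambda(\theta\cdot\mathbf g)$. Fenchel–Moreau duality now gives

$$\sup_{\theta\in\mathbb R^n}\{\theta\cdot x-\Lambda(\theta\cdot\mathbf g)\}=\lim_{\alpha\downarrow0}\ \inf_{|x'-x|<\alpha}J(x'). \tag{14}$$

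Take $n=1$. Then $J(G)=0$ and $J$ is nondecreasing on $[G,\infty)$. If $I_g(\varepsilon)<\infty$, the convex function $J$ is finite, hence continuous, near $G+\varepsilon$. So $I_g(\varepsilon')=J(G+\varepsilon')$ for $\varepsilon'$ near $\varepsilon$, and (14) gives (6). Negative $\theta$ may be omitted because $\Lambda(\theta g)\ge\theta G$. ∎

## Appendix B: Proof of Theorem 2

We use the following inequality of Csiszár [16].

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent Bernoulli$(z_j)$ variables. If $\mathcal C\subset[0,1]^n$ is convex and $\Pr[Y\in\mathcal C]>0$, then some $q\in\mathcal C$ satisfies $\Pr[Y\in\mathcal C]\le\exp\{-\sum_j\mathrm{kl}(q_j,z_j)\}$.*

*Proof.* Take $q=E[Y\mid Y\in\mathcal C]$. The divergence of the conditional law from the product law equals $-\log\Pr[Y\in\mathcal C]$. It is at least the sum of the marginal divergences. ∎

Distance ties have probability zero and are ignored. By Stone's lemma [9, Cor. 11.1], each index lies in at most $\gamma_dk$ neighborhoods, where $\gamma_d$ depends only on $d$. The constants $C,c_1,c_2$ below also depend only on $d$. Set $\xi_0=4^{-d}/64$ and

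$$\bar\Lambda(h)=\limsup_{N\to\infty}\frac1N\log E\exp\sum_ih(\Phi_i/k).$$

We will prove two bounds for continuous $h$. If $0<\delta\le\xi_0$ and $\operatorname{osc}h\le c_1\delta^2$, then

$$\bar\Lambda(h)\le\Lambda(\lambda h)/\lambda,\qquad\lambda=1+4\delta. \tag{15}$$

If $h$ satisfies (9) with a constant $\kappa\le c_2$ in place of $K$, then

$$\bar\Lambda(h)\le\Lambda(h). \tag{16}$$

### A. Reduction to Histograms

Call $P$ a *histogram* if it is supported on finitely many disjoint cubes, called bins, and on each bin the density is a positive constant and $\eta$ is a constant in $(0,1)$. For every $\tau>0$ there is a histogram $P'$ within total variation distance $\tau$ of $P$. As $\tau\to0$, $\nu_{P'}\to\nu_P$ weakly, so the right sides of (15) and (16) converge.

Couple the two samples so that corresponding observations differ independently, each with probability at most $\tau$. At least $\alpha N$ of them differ with probability at most $2^N\tau^{\alpha N}$. Replacing one observation changes its own count by at most $k$, and changes at most $2\gamma_dk$ other counts by at most one each. If $\omega$ is a concave modulus of continuity of $h$, it follows that

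$$\bar\Lambda_P(h)\le\max\big\{\bar\Lambda_{P'}(h)+\omega((1+2\gamma_d)\alpha),\ \|h\|_\infty+\log2+\alpha\log\tau\big\}.$$

Let $\tau\to0$ and then $\alpha\to0$. It therefore suffices to prove (15) and (16) for histograms.

### B. Averaging over the Labels

Fix the features and write $z_i=\eta(X_i)$. Let $W_{ij}=1/k$ for $j\in\mathcal N(i)$ and $W_{ij}=0$ otherwise. For $q\in[0,1]^N$, write

$$t_i=(Wq)_i,\qquad\ell_i=\mathrm{kl}(q_i,z_i).$$

We claim that, uniformly in the features,

$$\log E\Big[\exp\sum_ih(\Phi_i/k)\,\Big|\,X\Big]\le\max_q\sum_i[h(t_i)-\ell_i]+o(N). \tag{17}$$

Given $y\in\{0,1\}^N$, form a random set $A$ by keeping each $j$ with $y_j=1$ independently with probability $k^{-1/2}$. Each coordinate of $\sqrt k\,W1_A-Wy$ has mean zero and variance at most $k^{-1/2}$. By Markov's inequality, there is a set $A$ with $|A|\le3N/\sqrt k$ such that $y$ belongs to

$$\mathcal C_A=\{q\in[0,1]^N:\|Wq-\sqrt k\,W1_A\|_1\le3Nk^{-1/4}\}.$$

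Thus $e^{o(N)}$ convex sets cover $\{0,1\}^N$. On each of them, $\sum_ih(t_i)$ varies by at most $N\omega(6k^{-1/4})=o(N)$. Applying Lemma 1 to each set and summing proves (17).

### C. The Cost of Irregular Features

Let $\mu'$ be any feature law with a positive constant density on each bin. For a bin of density $f'$, define its radius $r$ by $Nf'\operatorname{vol}B(0,r)=k$. By (8), $r\to0$. All balls are closed, and $n(B)$ is the number of sample points in $B$.

If $B(X_i,6r)$ lies within the bin of $X_i$, define the local discrepancy

$$\xi_i=\min\Big\{1,\ \sup_{\text{balls }B\subset B(X_i,6r)}\frac{|n(B)-N\mu'(B)|}k\Big\}.$$

Otherwise put $\xi_i=1$.

**Lemma 2.** *There is $c_1>0$, depending only on $d$, such that $E\exp(c_1\sum_i\xi_i^2)\le e^{o(N)}$ when the features are drawn from $\mu'$.*

*Proof.* Fix an integer $m\ge1$. Divide each bin into congruent cubic cells with diameter between $r/(2m)$ and $r/m$. The total number $S$ of cells is $O(N/k)=o(N)$.

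For a cell $A$, let $A^*$ be the union of the cells of the same bin within distance $6r$ of $A$. Then $N\mu'(A^*)\le8^dk$. Put

$$H_A=\big(\sqrt{n(A)}-\sqrt{N\mu'(A)}\big)^2,\qquad u_A=\frac1k\sum_{A'\subset A^*}H_{A'}.$$

Since $|n(A)-N\mu'(A)|\le H_A+2\sqrt{H_AN\mu'(A)}$, Cauchy–Schwarz gives

$$\sum_{A'\subset A^*}|n(A')-N\mu'(A')|\le Ck(u_A+\sqrt{u_A}).$$

Suppose that $X_i\in A$ and that $A$ is farther than $6r$ from the boundary of its bin. Each ball in the definition of $\xi_i$ lies between two unions of cells of $A^*$ whose expected counts differ by at most $Ck/m$. As $\xi_i\le1$, we obtain $\xi_i^2\le C(u_A+m^{-2})$. The remaining cells have total mass $o(1)$.

Now use $n(A)\le2H_A+2N\mu'(A)$, $\xi_i\le1$, and the symmetry of the relation $A'\subset A^*$:

$$\begin{aligned}\sum_i\xi_i^2&\le2\sum_AH_A+C\sum_AN\mu'(A)(u_A+m^{-2})+o(N)\\&\le C'\Big(\sum_AH_A+\frac N{m^2}\Big)+o(N).\end{aligned}$$

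Here $C'$ depends only on $d$, and the $o(N)$ term is deterministic.

Let $\hat\pi$ and $\pi$ be the empirical and true cell probabilities. Then $\sum_AH_A\le ND(\hat\pi\|\pi)$. Each value of $\hat\pi$ has probability at most $e^{-ND(\hat\pi\|\pi)}$, so

$$E\exp\sum_AH_A\le\binom{N+S}S=e^{o(N)}.$$

Take $c_1=1/C'$ and let $m\to\infty$. ∎

The lemma is used as follows. Given a bounded function $\varphi$, choose $\mu'\propto e^{\varphi(\eta)}\mu$. Suppose that, for all features and all $q$,

$$\sum_i[h(t_i)-\ell_i]\le\sum_i\varphi(z_i)+c_1\sum_i\xi_i^2. \tag{18}$$

Then (17), a change of measure from $\mu$ to $\mu'$, and Lemma 2 give

$$\bar\Lambda(h)\le\log\int e^\varphi\,d\nu_P. \tag{19}$$

### D. Local Geometry and Proof of (15)

Write $i\sim j$ if $j\in\mathcal N(i)$ and $i\in\mathcal N(j)$. Call $(i,j)$ a *one-way edge* if $j\in\mathcal N(i)$ but $i\notin\mathcal N(j)$. Call $i$ *regular* if $\xi_i\le\xi_0$.

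**Lemma 3.** *Let $i$ be regular and $j\in\mathcal N(i)$. Then $z_j=z_i$, and at most $4\xi_ik$ one-way edges begin or end at $j$. Moreover, at least $4^{-d}k/2$ indices $u$ satisfy both $u\sim i$ and $u\sim j$.*

*Proof.* Rescale so that $r=1$. The number of points in a ball of radius $R$ inside $B(X_i,6)$ is within $k\xi_i$ of $kR^d$. Put $R_\pm=(1\pm\xi_i)^{1/d}\in[0.9,1.1]$. For every $u$ with $|X_u-X_i|\le4$, the neighborhood $\mathcal N(u)$ contains all points within $R_-$ of $X_u$ and none beyond $R_+$. In particular $|X_j-X_i|\le1.1$, so $z_j=z_i$.

If $j\in\mathcal N(u)$, then $|X_u-X_j|\le2$. Otherwise $B(X_u,|X_u-X_j|)$ would contain a ball of radius 2 with $X_j$ on its boundary. That ball lies in $B(X_i,6)$ and holds more than $k$ points, a contradiction.

Every one-way edge at $j$ therefore has both ends within distance 4 of $X_i$, and so has length in $(R_-,R_+]$. The corresponding annulus around $X_j$ holds at most $k(R_+^d-R_-^d+2\xi_i)=4\xi_ik$ points.

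Finally, the ball of radius $1/4$ around the midpoint of $X_i$ and $X_j$ holds at least $4^{-d}k/2$ points. Each is within $0.8<R_-$ of both $X_i$ and $X_j$. ∎

To prove (15), let $\mathcal I=\{i:\xi_i\le\delta\}$. By Lemma 3, each $j$ lies in at most $\lambda k$ of the neighborhoods indexed by $\mathcal I$. Convexity gives

$$\sum_j\ell_j\ge\frac1\lambda\sum_{i\in\mathcal I}(W\ell)_i\ge\frac1\lambda\sum_{i\in\mathcal I}\mathrm{kl}(t_i,z_i).$$

Take $\varphi=\psi_{\lambda h}/\lambda$. For $i\in\mathcal I$ we have $h(t_i)-\mathrm{kl}(t_i,z_i)/\lambda\le\varphi(z_i)$. For $i\notin\mathcal I$ we have

$$h(t_i)\le\varphi(z_i)+\operatorname{osc}h\le\varphi(z_i)+c_1\xi_i^2.$$

So (18) holds, and (15) follows from (19) and Jensen's inequality.

### E. Proof of (16)

The factor $\lambda$ above charges every imbalance of the graph in full. But an imbalance helps only where $\ell_j$ varies within a neighborhood, and such variation makes the convexity bound strict. The next lemma quantifies this trade-off.

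**Lemma 4.** *Let $h$ satisfy (9) with constant $\kappa\le1/32$, and let $z\in(0,1)$. Let $Z\in[0,1]$ be random with mean $t$. Put*

$$m=\mathrm{kl}(t,z),\qquad b=h(t)-\psi_h(z),\qquad s=E\,\mathrm{kl}(Z,z)-b.$$

*Then $s\ge0$ and $E|\mathrm{kl}(Z,z)-m|\le4s+26\sqrt{\kappa s}$.*

*Proof.* We have $b\le m\le E\,\mathrm{kl}(Z,z)$, so $s\ge0$. If $b<m/2$, then $s\ge E\,\mathrm{kl}(Z,z)/2$ and the bound $4s$ suffices. If $t\in\{0,1\}$, then $Z$ is constant. So assume $b\ge m/2$ and $0<t<1$. Then

$$m\le2[h(t)-h(z)]\le4\kappa. \tag{20}$$

Put $v=t(1-t)$ and $L=\operatorname{logit}t-\operatorname{logit}z$. We first show that $L^2v\le41\kappa$. By symmetry, assume $t\ge z$. Let $v(u)$ be the variance of the Bernoulli law with logit $u+\operatorname{logit}z$. Then

$$m=\int_0^Lu\,v(u)\,du,\qquad v(L)=v,\qquad |(\log v(u))'|\le1.$$

There are three cases.

- If $L\le1$, then $v(u)\ge v/e$ on $[0,L]$. Hence $L^2v\le8m\le32\kappa$.
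- If $t>1/2$, then (20) and Pinsker's inequality give $z\ge1/4$. Hence $v(u)\ge z(1-t)\ge v/4$, and again $L^2v\le8m\le32\kappa$.
- If $L>1$ and $t\le1/2$, integration over $[L-1,L]$ gives $m\ge Lv/6$. By (9) and (20), $m\le4\kappa\sqrt t\le6\kappa\sqrt v$. Hence $L^2v\le(36\kappa)^2\le41\kappa$.

Next we use the identity

$$\mathrm{kl}(Z,z)-m=L(Z-t)+\mathrm{kl}(Z,t).$$

Its expectation shows that $E\,\mathrm{kl}(Z,t)\le s$. For $t\le1/2$, the inequality $\mathrm{kl}(Z,t)\ge(t-Z)_+^2/(2t)$ gives

$$E|Z-t|=2E(t-Z)_+\le2\sqrt{2ts}\le4\sqrt{vs}.$$

The last bound holds for $t>1/2$ by symmetry. Therefore $E|\mathrm{kl}(Z,z)-m|\le4\sqrt{41\kappa s}+s$. ∎

Fix the features and $q$. Put $b_i=h(t_i)-\psi_h(z_i)$, so that $b_i\le\operatorname{osc}h\le2\kappa$. Redistribute the costs $\ell_i$ along mutual edges by setting

$$\tilde\ell_i=\frac1k\sum_{j\sim i}\ell_j+\frac1k\sum_{j\in\mathcal N(i),\,j\not\sim i}\ell_i.$$

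Because $\sim$ is symmetric, $\sum_i\tilde\ell_i=\sum_i\ell_i$.

For regular $i$, put $m_i=\mathrm{kl}(t_i,z_i)$ and $s_i=(W\ell)_i-b_i$. For the other indices, put $m_i=0$ and $s_i=\tilde\ell_i$. In both cases $s_i\ge0$ and

$$\Delta_i:=\frac1k\sum_{j\sim i}|\ell_j-m_i|\le4s_i+26\sqrt{\kappa s_i}. \tag{21}$$

For regular $i$ this is Lemma 4, with $Z=q_j$ and $j$ uniform on $\mathcal N(i)$. For the others, $\Delta_i\le s_i$ directly.

Let $\mathcal E$ be the set of one-way edges that begin at a regular index. At most $\xi_0^{-2}\sum_i\xi_i^2$ indices are irregular, so

$$\sum_i(b_i-\ell_i)=\sum_i(b_i-\tilde\ell_i)\le\frac{2\kappa}{\xi_0^2}\sum_i\xi_i^2-\sum_is_i+\frac1k\sum_{(i,j)\in\mathcal E}|\ell_j-\ell_i|. \tag{22}$$

Let $ka_j$ be the number of edges of $\mathcal E$ that begin or end at $j$. If $a_j>0$, then $j$ lies in the neighborhood of a regular index, so Lemma 3 gives $a_j\le4\xi_0$. If $j\sim u$ with $u$ regular, it also gives $a_j\le4\xi_u$. Thus $a_j\le4\min(\xi_u,\xi_0)$ whenever $j\sim u$.

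For $(i,j)\in\mathcal E$, average the inequality $|\ell_j-\ell_i|\le|\ell_j-m_u|+|\ell_i-m_u|$ over the common mutual neighbors $u$ supplied by Lemma 3. Summing over $\mathcal E$ yields

$$\begin{aligned}\frac1k\sum_{(i,j)\in\mathcal E}|\ell_j-\ell_i|&\le2\cdot4^d\sum_j\frac{a_j}k\sum_{u\sim j}|\ell_j-m_u|\\&\le8\cdot4^d\sum_u\min(\xi_u,\xi_0)\Delta_u\\&\le\sum_u\Big(\frac{s_u}2+C\xi_u\sqrt{\kappa s_u}\Big)\\&\le\sum_us_u+C^2\kappa\sum_u\xi_u^2.\end{aligned}$$

The third line uses (21) and the value of $\xi_0$. On substitution in (22), the terms $s_u$ cancel, leaving a constant multiple of $\kappa\sum_i\xi_i^2$. If $c_2$ is small enough, (18) holds with $\varphi=\psi_h$, and (19) gives (16).

### F. Tail Probabilities

For $\theta\ge0$, Markov's inequality gives

$$\liminf e_N(\hat G,\varepsilon)\ge\theta(G+\varepsilon)-\bar\Lambda(\theta g). \tag{23}$$

Part (a) follows from (12) and (15), with $\delta=\xi_0$ and $\theta$ small.

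For (b) and (c), note that (9) implies $\operatorname{osc}g\le2K$. With $c_d$ small, $\theta_0=4\varepsilon/V$ therefore satisfies $\theta_0\operatorname{osc}g\le1/2$ in both cases. Since $V\le(\operatorname{ess\,sup}g(\eta)-G)\operatorname{osc}g$, the event $\{g(\eta)>G+\varepsilon\}$ has positive probability. Conditioning $P$ on it shows that $I_g(\varepsilon)<\infty$, so (6) applies.

For $0\le\theta\le\theta_0$, the normalized tilt proportional to $e^{\theta g(\eta)}$ has density at least $1/2$. Under it, $g(\eta)$ has variance at least $V/2$. Integrating twice in $\theta$ gives

$$\Lambda(\theta_0g)\ge\log Ee^{\theta_0g(\eta)}\ge\theta_0G+\theta_0^2V/4=\theta_0(G+\varepsilon).$$

By concavity, the supremum in (6) is attained at some $\theta^*\in[0,\theta_0]$.

For (b), take $\delta=\sqrt{\theta_0\operatorname{osc}g/c_1}$, which is at most $\xi_0$ when $c_d$ is small. Then (15) and (23), with $\theta=\theta^*/\lambda$, give the lower bound $I_g(\varepsilon)/\lambda$.

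For (c), a small $c_d$ ensures $\theta^*K\le c_2$. Then (16) and (23) give the lower bound $I_g(\varepsilon)$. Part (a), applied to $\pm g$, shows that $\hat G$ is consistent at every $Q\ll P$. So (4) supplies the matching upper bound. ∎

## Appendix C: Proof of Theorem 3

For small $z$ we have $G=3z/2$ and $G+\varepsilon<1/2$. If $Q$ has Bayes error above $G+\varepsilon$, then the Bayes rule of $P$ errs with $Q$-probability above $G+\varepsilon$. Data processing gives

$$I_g(\varepsilon)\ge\mathrm{kl}(G+\varepsilon,G)\ge\varepsilon\log(1/z)-1. \tag{24}$$

Write $n=n_d$, $l=\lceil k/2\rceil$ and $S=\lfloor N/((n+1)l)\rfloor$. Take unit vectors $v_1,\dots,v_n$ with pairwise distances greater than 1. A *star* consists of a central ball around a point $x$ and $n$ outer balls around the points $x+\varrho v_j$, all of radius $a\varrho$. We can place $S$ stars in $[0,1]^d\cap\{x_1\le1/4\}$, with centers at least $5\varrho$ apart and with $\varrho$ a constant multiple of $S^{-1/d}$. Choose $a>0$ small, depending only on $d$.

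Consider the event that each of the $B=(n+1)S$ balls receives exactly $l$ of the first $Bl$ features, and that the other $O(k)$ features fall in $\{x_1>1/2\}$. Each ball has volume at least $c/B$, with $c>0$ depending only on $d$. The event therefore has probability at least

$$\frac{(Bl)!}{(l!)^B}\Big(\frac cB\Big)^{Bl}2^{-N}\ge e^{-CN}.$$

On this event, the neighborhood of an outer point consists of the $l$ points in its own ball and $k-l$ points of its central ball. The neighborhood of a central point consists of the $l$ points in its own ball and $k-l$ outer points of the same star.

Fix $\alpha$ with $2(G+\varepsilon)<\alpha<1$. In $\lceil\alpha S\rceil$ of the stars, require the central labels to be 1 and the outer labels to be 0. This has conditional probability at least $z^{\alpha N/(n+1)+o(N)}2^{-N}$. Every point of these stars has $|\Phi_i/k-1/2|\le1/(2k)$. Hence $\hat G\ge\alpha/2-o(1)>G+\varepsilon$ for large $N$.

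Letting $\alpha\downarrow2(G+\varepsilon)$ gives

$$\limsup_Ne_N(\hat G,\varepsilon)\le\frac{2(G+\varepsilon)}{n+1}\log\frac1z+C+\log2.$$

Divide by (24) and let $z\downarrow0$. ∎

## Appendix D: Proofs of Theorems 4 and 5

Fix a continuous $h$ and condition on the features. Write $z_j=\eta(X_j)$. For a block $B$, let $\Phi_B$ be its label count and $\bar z_B$ the average of its $z_j$. For each count $r$ of positive probability, Lemma 1 gives a vector $q$ with average $r/k$ such that

$$e^{kh(r/k)}\Pr[\Phi_B=r\mid X]\le\exp\Big\{kh(r/k)-\sum_{j\in B}\mathrm{kl}(q_j,z_j)\Big\}. \tag{25}$$

*Proof of Theorem 5.* Take $h=\theta g$ with $\theta\ge0$. Convexity gives $kh(r/k)\le\sum_{j\in B}h(q_j)$, so (25) is at most $\exp\sum_{j\in B}\psi_h(z_j)$. Sum over $r$, multiply over the conditionally independent blocks, and average over the features. This gives

$$Ee^{N\theta\tilde G}\le(k+1)^{N/k}e^{N\Lambda(\theta g)}.$$

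Markov's inequality and (6) prove (11). ∎

*Proof of Theorem 4.* For general $h$, joint convexity of $\mathrm{kl}$ bounds (25) by $e^{k\psi_h(\bar z_B)}$. By (8),

$$E\exp\Big(N\int h\,d\tilde\nu\Big)\le e^{o(N)}E\exp\Big(k\sum_B\psi_h(\bar z_B)\Big). \tag{26}$$

We next show that $U=N^{-1}\sum_B\sum_{j\in B}|z_j-\bar z_B|$ is superexponentially small. Fix $\alpha,\tau\in(0,1)$. Bounded Lipschitz functions are dense in $L^1(\mu)$. So for some $L>0$ there is an $L$-Lipschitz function $u$, with values in $[0,1]$, such that $\mu(|u-\eta|>\alpha)<\tau/2$. By separability, there are disjoint sets $A_1,\dots,A_n\subset\{|u-\eta|\le\alpha\}$ of diameter at most $\alpha/L$ and total mass at least $1-\tau$. Let $Z$ count the sample points outside these sets.

As long as some $A_l$ contains $k$ unused points, the next block has diameter at most $2\alpha/L$. For such a block,

$$\sum_{j\in B}|z_j-\bar z_B|\le2\alpha k+2\sum_{j\in B}|z_j-u(X_j)|.$$

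Once no $A_l$ contains $k$ unused points, at most $nk+Z$ points remain. Hence $NU\le4\alpha N+3Z+nk$. Since $\Pr[Z\ge\alpha N]\le2^N\tau^{\alpha N}$ and $\tau$ is arbitrary,

$$\frac1N\log\Pr[U>8\alpha]\to-\infty.$$

The function $\psi_h$ is bounded and uniformly continuous. We may therefore replace $k\sum_B\psi_h(\bar z_B)$ in (26) by $\sum_{j\le N}\psi_h(z_j)$ at the cost of a factor $e^{o(N)}$. Independence gives

$$E\exp\Big(N\int h\,d\tilde\nu\Big)\le e^{N\Lambda(h)+o(N)}. \tag{27}$$

By (12), (27) and the Borel–Cantelli lemma, $\int g\,d\tilde\nu\to\int g\,d\nu_P$ almost surely for each continuous $g$. Taking a countable dense family shows that $\tilde\nu\to\nu_P$ weakly almost surely. The same argument applies under every $Q\ll P$. So $T(\tilde\nu)$ is consistent, and (4) gives the upper bound on its exponent.

For the lower bound, take $0<\varepsilon'<\varepsilon$ and a real number $a<I_T(\varepsilon')$. The set $F=\{\sigma:T(\sigma)\ge T(\nu_P)+\varepsilon\}$ is weakly compact. Each $\sigma\in F$ has a neighborhood, defined by finitely many continuous functions $\mathbf g$, on which $T>T(\nu_P)+\varepsilon'$. At $x=\int\mathbf g\,d\sigma$, the right side of (14) is therefore at least $I_T(\varepsilon')$. Hence some continuous $h$ satisfies $\int h\,d\sigma-\Lambda(h)>a$.

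Finitely many of the open sets $\{\sigma':\int h\,d\sigma'-\Lambda(h)>a\}$ cover $F$. By (27), each contains $\tilde\nu$ with probability at most $e^{-Na+o(N)}$. Thus $\liminf e_N(T(\tilde\nu),\varepsilon)\ge I_T(\varepsilon')$. Let $\varepsilon'\uparrow\varepsilon$. The final assertion of the theorem follows from the continuity statement in Theorem 1. ∎
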